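\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\def\ev{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\bfZ{\mathbf{Z}}
\def\mcP{\mathcal{P}}
\def\Jl{J_{\mathrm{lin}}}

\title{The Linearity Detection Boundary in Partially Linear Panel Models under Unobserved Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how nonlinear a component of an additive fixed effects panel model must be before it can be told from a linear one, when the errors of each individual may depend on those of at most $D$ unknown others. With $N$ individuals, $T$ periods and $m$-smooth components, the boundary is
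\[
\min\Big\{(NT)^{-\frac{m}{2m+1}},\ \max\Big[\Big(\frac{D+1}{NT}\Big)^{\frac{2m}{4m+1}},\ \Big(\frac{D}{NT^2}\Big)^{\frac{m}{2m+1}}\Big]\Big\}.
\]
We assume a fixed number $p$ of components, a known $m>1$, and $2\le T\le N^\gamma$ with $\gamma<2m-1/2$. The regressors are independent across individuals, with conditional densities bounded above and below. The errors are strictly exogenous and sub-Gaussian, with bounded covariance spectrum. Their links may depend on the regressors and may join any two dates. With one hidden link per individual, the boundary starts at the estimation rate for fixed $T$, falls as a power of $NT^2$, and reaches Ingster's rate for independent data at $T\asymp N^{1/(4m)}$. A thresholded spline statistic attains it. A path of $p+1$ nested models attains it without knowledge of $D$, although for fixed $T$ no single selected model can do so.
\end{abstract}

\section{Introduction}\label{sec:intro}
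Partially linear panel models are useful only if one can decide which regressors enter linearly. There are two established ways to decide. The first is a specification test, as in \cite{hcl08}. The second is penalized selection, developed for cross-sectional data by \cite{zcl11} and for additive panels with fixed effects by \cite{lbs19}. The latter authors split each spline into a linear and a nonlinear part and penalize the nonlinear part. They prove that the linear components are recovered, and propose to search along a solution path of $p+1$ models in place of all $2^p$ candidates. Their nonlinear components stay at a fixed distance from the linear functions. They remark that this distance may shrink slowly, which leaves open how small it can be.

The two approaches suggest different answers. For $n$ independent observations and $m$-smooth alternatives, tests detect departures of order $n^{-2m/(4m+1)}$; see \cite{i93}, \cite{hs01} and \cite{gl02}. The argument of \cite{lbs19} needs the nonlinearity to exceed the penalty level, and hence the larger estimation rate $n^{-m/(2m+1)}$ of \cite{s82}. In return, their selection theorem allows cross-sectional dependence of unknown form. A test must instead subtract the noise in a quadratic statistic, and this requires information about the dependence. Tests for dependent data typically obtain it from a model, such as the spatial model of \cite{gq24}. When the links between firms, households or countries are not recorded, it is unclear whether any of the gain from testing survives.

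This paper answers that question. We let each individual be linked to at most $D$ unknown others. The case $D=0$ is cross-sectional independence, and $D=N-1$ leaves only a bound on the covariance spectrum. Under the conditions listed in the abstract, and up to powers of $\log N$, the smallest detectable nonlinearity is as follows, where $D_*=\min\{T,(NT)^{1/(4m+2)}\}$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
Hidden links & Panel length & Detection boundary\\ \hline
$D=0$ & any & $(NT)^{-2m/(4m+1)}$\\ \hline
$1\le D\le D_*$ & $T\le (N/D)^{1/(4m)}$ & $(NT^2/D)^{-m/(2m+1)}$\\ \hline
$1\le D\le D_*$ & $T\ge (N/D)^{1/(4m)}$ & $(NT/D)^{-2m/(4m+1)}$\\ \hline
$D\ge D_*$ & any & $(NT)^{-m/(2m+1)}$\\ \hline
\end{tabular}
\end{center}
To our knowledge the two middle rates are new. They show that repeated observations protect against unknown dependence, although nothing is assumed about mixing over time. In the second row, doubling $T$ is worth as much as quadrupling $N$. For $m=2$ and bounded $D$, about $N^{1/8}$ periods restore the rate for independent data. The last row identifies when the estimation rate cannot be improved. We also construct a solution path that adapts to unknown $D$, and show that for fixed $T$ no rule reporting a single model can adapt.

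Our statistic thresholds the products of individual scores. This device comes from \cite{bcl20}, who build on \cite{bl08} and estimate the variance of a finite-dimensional estimator under unknown clusters, with $T\to\infty$ and mixing over time. Here the dimension diverges, and the links that escape the threshold determine the rate. \cite{ks23} give impossibility results for inference on a mean with large clusters. \cite{pj26} use expansions over matchings to trade covariances on a dependency graph against random means, in the problem of estimating a weighted covariance. A collapse of testing rates to estimation rates is known under adversarial contamination \citep{dks17}. One of our lower bounds rests on an explicit finite de Finetti representation, in the spirit of \cite{df80}. The other applies the moment matching method of \cite{lns99} and \cite{cl11} to the blocks of a covariance matrix.

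Section \ref{sec:model} formulates the problem and Section \ref{sec:estimation} defines the statistic. Section \ref{sec:theory} gives the upper bound, the lower bound and the solution path. The proofs are in the Appendix.

\medskip
\noindent\textbf{Notation:} We write $n=NT$, $L=\log N$ and $[p]=\{1,\ldots,p\}$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_2$ is the norm of $L^2[0,1]$. Limits are taken as $N\to\infty$, and $T$ and $D$ may depend on $N$. The positive constants $c,C$ depend only on the constants $p,m,a,b,\gamma$ of Section \ref{sec:theory}.

\section{Partially Linear Panel Model with Unknown Dependence}\label{sec:model}
We observe $Y_{it}$ and $\bfZ_{it}=(Z_{it1},\ldots,Z_{itp})^\top\in[0,1]^p$ satisfying
\begin{equation}\label{eq:model}
Y_{it}=\sum_{j=1}^pf_j(Z_{itj})+\alpha_i+\epsilon_{it},\qquad i\in[N],\ t\in[T].
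\end{equation}
The fixed effects $\alpha_i$ are unrestricted, and $\int_0^1f_j=0$. The nonlinearity of the $j$-th component and the set of linear components are
\[
\Delta_j=\min_{\beta\in\mathbb R}\|f_j-\beta(\cdot-1/2)\|_2,\qquad \Jl=\{j:\Delta_j=0\}.
\]

Let $\mathbb Z$ collect all regressors and let $\epsilon_i=(\epsilon_{i1},\ldots,\epsilon_{iT})^\top$. A graph on $[N]$ is a \emph{dependency graph} if, for any two disjoint sets of individuals with no edge between them, the two families of error vectors are independent given $\mathbb Z$. We call its edges \emph{links}. The graph is not observed and may be a function of $\mathbb Z$, as when individuals with similar characteristics share shocks.

\section{Thresholded Estimation}\label{sec:estimation}
\subsection{Centralized Spline Fit}
Divide $[0,1]$ into $K$ equal cells $I_1,\ldots,I_K$. As in \cite{lbs19}, we use the splines on these cells that integrate to zero, here of degree $\lceil m\rceil-1$. Choose an orthonormal basis of this space in $L^2[0,1]$ whose first element is $\sqrt{12}(z-1/2)$. Stack one copy for each regressor into a vector $\phi(\mathbf z)$, of dimension $q\le CK$. Let $\Pi_j$ be the coordinate projection onto the $j$-th block with its first coordinate removed. Then $\|\Pi_j\theta\|$ is the nonlinearity of the $j$-th component of $\theta^\top\phi$.

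We remove the fixed effects by differencing disjoint pairs of periods. For integers $1\le u\le T/2$, put
\[
y_{iu}=Y_{i,2u}-Y_{i,2u-1},\qquad x_{iu}=\phi(\bfZ_{i,2u})-\phi(\bfZ_{i,2u-1}).
\]
Let $y_i$ have entries $y_{iu}$ and let $X_i$ have rows $x_{iu}^\top$. The least squares fit and its residuals are
\[
G=\sum_iX_i^\top X_i,\qquad \widehat\theta=G^{-1}\sum_iX_i^\top y_i,\qquad \widehat e_i=y_i-X_i\widehat\theta.
\]

\subsection{Estimator of Nonlinearity}
The quantity $\|\Pi_j\widehat\theta\|^2$ contains noise of order $K/n$, which is a sum of contributions from pairs of individuals. For a given $j$, we estimate the contribution of the pair $(i,l)$ by
\[
\widehat h_{il}=\widehat e_i^\top A_{il}\widehat e_l,\qquad A_{il}=X_iG^{-1}\Pi_jG^{-1}X_l^\top.
\]
We keep the diagonal terms and those too large to have come from an unlinked pair:
\begin{equation}\label{eq:B}
\widetilde B_j=\sum_i\widehat h_{ii}+\sum_{i\ne l}\widehat h_{il}\,I(|\widehat h_{il}|>\lambda),\qquad \lambda=\frac{L^3(T\sqrt K+K)}{n^2}.
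\end{equation}
Let $\widehat B_j$ be the point of $[0,L^3K/n]$ nearest to $\widetilde B_j$. Our estimator of $\Delta_j$ is
\begin{equation}\label{eq:Delta}
\widehat\Delta_j(K)=\big(\|\Pi_j\widehat\theta\|^2-\widehat B_j\big)_+^{1/2},
\end{equation}
which we set to zero if $G$ is singular. It does not attempt to recover the graph. A link that is missed in (\ref{eq:B}) contributes at most $\lambda$ in each direction.

\section{Asymptotic Theory}\label{sec:theory}
Fix $p\ge1$, $m>1$, $a\ge3$, $b>0$ and $0<\gamma<2m-1/2$. Throughout,
\[
2\le T\le N^\gamma,\qquad 0\le D\le N-1.
\]

\subsection{Consistency}
\begin{Assumption}\label{A1}
The paths $(\bfZ_{i1},\ldots,\bfZ_{iT})$ are independent across $i$. The conditional density of $\bfZ_{it}$ given $\bfZ_{i1},\ldots,\bfZ_{i,t-1}$ lies in $[a^{-1},a]$.
\end{Assumption}
\begin{Assumption}\label{A2}
Given $\mathbb Z$, the following hold almost surely.
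\begin{enumerate}
\item[(i)] The errors have mean zero, and the eigenvalues of their $n\times n$ covariance matrix lie in $[a^{-1},a]$.
\item[(ii)] $\ev\{\exp(v^\top\epsilon_i)\mid\mathbb Z\}\le\exp(a\|v\|^2/2)$ for all $i$ and all $v\in\mathbb R^T$.
\item[(iii)] The errors have a dependency graph of maximal degree at most $D$.
\end{enumerate}
\end{Assumption}
\begin{Assumption}\label{A3}
With $r=\lceil m\rceil-1$, each $f_j$ and its first $r$ derivatives are bounded by $b$, and $|f_j^{(r)}(u)-f_j^{(r)}(v)|\le b|u-v|^{m-r}$ for all $u,v\in[0,1]$.
\end{Assumption}

\begin{Remark}
For fixed $T$, Assumption \ref{A1} follows from the design conditions of \cite{lbs19}. For diverging $T$, it replaces their stationarity and mixing conditions. Assumption \ref{A2}(i) is their eigenvalue condition together with strict exogeneity. The tail condition (ii) is stronger than their moment conditions. For Gaussian errors it follows from (i), whatever the serial correlation. Condition (iii) is vacuous when $D=N-1$.
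\end{Remark}

Let $\mcP_D$ be the set of models (\ref{eq:model}) satisfying Assumptions \ref{A1}--\ref{A3}. For $\rho>0$, let $\mcP_D(\rho)$ be the subset in which each $\Delta_j$ is either zero or at least $\rho$. Define
\begin{equation}\label{eq:rho}
\rho_D=\min\Big\{n^{-\frac{m}{2m+1}},\ \max\Big[\Big(\frac{D+1}{n}\Big)^{\frac{2m}{4m+1}},\Big(\frac{D}{nT}\Big)^{\frac{m}{2m+1}}\Big]\Big\},\qquad K_D=\big\lceil\rho_D^{-1/m}\big\rceil.
\end{equation}

\begin{theorem}\label{thm:upper}
There is a constant $C$ such that, for all sufficiently large $N$ and all $T$ and $D$ as above,
\[
\sup_{\pr\in\mcP_D}\pr\Big(\max_{j\in[p]}|\widehat\Delta_j(K_D)-\Delta_j|>CL^{3/2}\rho_D\Big)\le CL^{-2}.
\]
\end{theorem}

The rate comes from balancing the squared approximation error $K^{-2m}$ against
\begin{equation}\label{eq:V}
V_D(K)=\frac1n\min\Big\{K,\ \max\Big[(D+1)\sqrt K,\ \frac{DK}{T}\Big]\Big\}.
\end{equation}
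The first entry is the total noise in the fit. The second is the part that the correction cannot remove. The next corollary is immediate.

\begin{corollary}\label{cor:selection}
The intervals $\widehat\Delta_j(K_D)\pm L^2\rho_D$ cover all the $\Delta_j$ with probability approaching one, uniformly over $\mcP_D$. If $\rho\ge2L^2\rho_D$, then $\widehat J=\{j:\widehat\Delta_j(K_D)\le L^2\rho_D\}$ equals $\Jl$ with probability approaching one, uniformly over $\mcP_D(\rho)$.
\end{corollary}

Under this separation, an estimator refitted on $\widehat J$ coincides with its oracle version with probability approaching one. We make no claim about standard errors for the refitted coefficients when $D\ge1$.

\subsection{Lower Bound}
No procedure improves on $\rho_D$ by more than a logarithmic factor.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If $\rho=o(L^{-3/2}\rho_D)$, then every sequence of tests $\psi$ satisfies
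\begin{equation}\label{eq:lower}
\sup_{\pr\in\mcP_D:\ \Jl=[p]}\pr(\psi=1)+\sup_{\pr\in\mcP_D(\rho):\ \Delta_1\ge\rho}\pr(\psi=0)\ge1-o(1).
\end{equation}
\item[(b)] Suppose that $D\ge1$ and $T^2\le K_D$. Then (\ref{eq:lower}) holds for $\rho=o(L^{-1/2}\rho_D)$, even if $\mcP_D(\rho)$ is replaced by $\mcP_0(\rho)$ in the second supremum.
\end{enumerate}
\end{theorem}

Part (a) implies that every estimator of $\Jl$ errs with probability at least $1/2-o(1)$ somewhere in $\mcP_D(\rho)$. Together with Theorem \ref{thm:upper}, it gives the table in Section \ref{sec:intro}.

Part (b) covers every fixed $T$. A rule that recognizes linear models in the presence of one hidden link per individual then misses some nonlinearities of nearly the order $N^{-m/(2m+1)}$, even when the individuals are in fact independent. Hence no selection rule attains both $\rho_0$ and $\rho_1$ up to logarithms.

\begin{Remark}
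If the graph is known, one can sum over its links in (\ref{eq:B}) without a threshold. This deletes the term $ND\lambda$ in (\ref{eq:Berror}) below, which is the only source of $DK/T$ in (\ref{eq:V}). Thus the rate involving $NT^2$ is due to not observing the links.
\end{Remark}

\begin{Remark}
The least favorable models have independent uniform regressors and zero fixed effects. Their error covariances depend on the regressors and connect different dates, as Assumption \ref{A2} and the eigenvalue condition of \cite{lbs19} permit. Excluding either feature gives a smaller class, to which Theorem \ref{thm:lower} need not apply.
\end{Remark}

\subsection{Solution Path}
Although one model cannot adapt to $D$, a path can. Let $\mathcal D$ consist of $0$, $N-1$ and the numbers $1,2,4,\ldots$ below $N$. Define
\[
\widehat D_j=\max\{D'\in\mathcal D:\ \widehat\Delta_j(K_{D'})>L^2\rho_{D'}\},
\]
with $\max\emptyset=-1$. This is the largest number of hidden links at which the evidence against linearity of $f_j$ survives. Arrange the components in increasing order of $\widehat D_j$, breaking ties by index. Let $J_\nu$ consist of the first $\nu$ components, for $\nu=0,\ldots,p$. This path uses $m$, but not $D$, $a$, $b$ or $\rho$.

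\begin{theorem}\label{thm:path}
\begin{enumerate}
\item[(a)] Uniformly in $D$ and in $\pr\in\mcP_D(4L^2\rho_D)$, we have $\pr(\Jl\in\{J_0,\ldots,J_p\})\to1$.
\item[(b)] Suppose that $D=0$ or $D\ge p$, and that $\rho=o(L^{-3/2}\rho_D)$. Every data-dependent list $\mathcal J$ of at most $k$ subsets of $[p]$ satisfies
\[
\inf_{\pr\in\mcP_D(\rho)}\pr(\Jl\in\mathcal J)\le k2^{-p}+o(1).
\]
\end{enumerate}
\end{theorem}

Theorem \ref{thm:path} delimits the reduction from $2^p$ to $p+1$ models proposed by \cite{lbs19}. Above the boundary, it can be made without knowing the amount of dependence. Below the boundary, in the setting of part (b), not even one of the $2^p$ candidates can be discarded reliably.

\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
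\renewcommand{\theproposition}{A.\arabic{proposition}}

\section*{Appendix}
Throughout, $K=K_D$ and $N$ is sufficiently large. The number $x=\rho_D^{-1/m}$ solves $x^{-2m}=V_D(x)$, and $x\le K\le2x$. Therefore
\begin{equation}\label{eq:balance}
K^{-2m}\le\rho_D^2\le V_D(K)\le2\rho_D^2,\qquad n^{1/(2m+1)}\le K\le2n^{2/(4m+1)}.
\end{equation}
Since $m>1$ and $\gamma<2m-1/2$, it follows that
\begin{equation}\label{eq:eta}
\eta:=\frac{(T+KL)K}{n}=\frac KN+\frac{K^2L}{n}\le N^{-c}.
\end{equation}
We use the following form of Chernoff's bound several times.

\begin{lemma}\label{lem:chernoff}
Let $0\le U_t\le B$ be adapted to a filtration, with $\sum_t\ev(U_t\mid\mathcal F_{t-1})\le\mu$ almost surely. Then $\pr(\sum_tU_t>2\mu+Bx)\le e^{-x}$ for all $x>0$.
\end{lemma}
\begin{proof}
Since $e^u\le1+2u$ on $[0,1]$, the process $\exp\{\sum_{s\le t}[U_s-2\ev(U_s\mid\mathcal F_{s-1})]/B\}$ is a supermartingale. Apply Markov's inequality.
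\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
Fix $j$ and write $\Pi=\Pi_j$. Norms on polynomials of a fixed degree are equivalent, so every spline $g$ satisfies
\begin{equation}\label{eq:local}
\sup_{I_k}g^2\le CK\int_{I_k}g^2 .
\end{equation}
In particular $\|x_{iu}\|^2\le CK$.

\begin{lemma}\label{lem:design}
With probability at least $1-N^{-c}$, the following hold:
\begin{enumerate}
\item[(a)] the eigenvalues of $G$ lie in $[cn,Cn]$;
\item[(b)] $\max_i\|X_i\|^2\le C(T+KL)$;
\item[(c)] $\max_{i\ne l}\|A_{il}\|_F\le C(T\sqrt K+KL)/n^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $[0,1]^p$ we have $\int\phi=0$ and $\int\phi\phi^\top=I$. By Assumption \ref{A1}, the conditional mean of $x_{iu}x_{iu}^\top$ given the first $2u-2$ periods has eigenvalues in $[2a^{-2},2a^2]$. Let $\bar G$ be the sum of these conditional means. It has between $n/3$ and $n/2$ terms. Martingale differences are orthogonal, so $\ev\|G-\bar G\|_F^2\le CnK^2$. Chebyshev's inequality and (\ref{eq:eta}) give (a).

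(b) By Lemma \ref{lem:chernoff} and a union bound, with probability at least $1-C/N$, no regressor of any individual visits any cell more than $C(T/K+L)$ times. On this event, write $v^\top\phi=g_1+\cdots+g_p$, so that $\sum_s\|g_s\|_2^2=\|v\|^2$. Then (\ref{eq:local}) gives
\[
\|X_iv\|^2\le2p\sum_{s=1}^p\sum_{t=1}^Tg_s(Z_{its})^2\le C(T/K+L)K\|v\|^2.
\]

(c) Put $\Omega=G^{-1}\Pi G^{-1}$ and $G_{il}=G-X_i^\top X_i-X_l^\top X_l$. Let $\Omega_{il}=G_{il}^{-1}\Pi G_{il}^{-1}$ if $\lambda_{\min}(G_{il})\ge cn/2$, with $c$ from (a), and let $\Omega_{il}=0$ otherwise. Then $\|\Omega_{il}\|\le C/n^2$, and $\Omega_{il}$ does not involve individual $l$.

Condition on the regressors of all individuals other than $l$, and suppose that $X_i$ obeys the bound in (b). The variables $U_u=n^4\|X_i\Omega_{il}x_{lu}\|^2$ are at most $CK(T+KL)$. Their conditional means given the past are at most $C\|X_i\|_F^2\le CTK$. By Lemma \ref{lem:chernoff}, except with probability $N^{-3}$,
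\[
n^4\|X_i\Omega_{il}X_l^\top\|_F^2=\sum_uU_u\le C\{T^2K+KL(T+KL)\}\le C(T\sqrt K+KL)^2 .
\]
Take a union bound over the pairs. On (a) and (b), we have $\lambda_{\min}(G_{il})\ge cn/2$ and $\|\Omega-\Omega_{il}\|\le C(T+KL)/n^3$. Hence
\[
\|X_i(\Omega-\Omega_{il})X_l^\top\|_F\le C\sqrt q\,(T+KL)^2/n^3\le C\eta(T+KL)/n^2,
\]
and (c) follows.
\end{proof}

For the rest of this subsection we condition on a value of $\mathbb Z$ satisfying Lemma \ref{lem:design}. Write $i\sim l$ if $i=l$ or if the two are linked. Let $e_i$ be the vector of differenced errors, and let $h_{il}=e_i^\top A_{il}e_l$. The vectors $e_i$ satisfy the upper bounds of Assumption \ref{A2} with $2a$ in place of $a$.

\begin{lemma}\label{lem:U}
The sum $U=\sum_{i\not\sim l}h_{il}$ satisfies $\ev U^2\le C(D+1)^2K/n^2$.
\end{lemma}
\begin{proof}
Let $i\not\sim l$ and $i'\not\sim l'$. If one of these four indices is related by $\sim$ to none of the other three, then its error vector is independent of theirs, and $\ev(h_{il}h_{i'l'})=0$. Otherwise we must have either $i\sim i'$ and $l\sim l'$, or $i\sim l'$ and $l\sim i'$. Each term of $U$ is therefore correlated with at most $2(D+1)^2$ terms. Independence gives $\ev h_{il}^2\le4a^2\|A_{il}\|_F^2$ for $i\not\sim l$. Thus
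\[
\ev U^2\le C(D+1)^2\sum_{i,l}\|A_{il}\|_F^2=C(D+1)^2\,\mathrm{tr}\{(\Pi G^{-1})^2\}\le C(D+1)^2K/n^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:false}
Let $d_i=\widehat e_i-e_i$. Outside an event of probability $C/N$, the inequality $\max_i\|d_i\|\le1$ implies $\max_{i\not\sim l}|\widehat h_{il}|\le\lambda$.
\end{lemma}
\begin{proof}
Apply the sub-Gaussian tail bound to each coordinate of each $A_{il}e_l$. There are at most $N^{2+\gamma}$ of these, so $\|A_{il}e_l\|\le C\sqrt L\|A_{il}\|_F$ for all pairs, except with probability $1/N$. If $i\not\sim l$, then $e_i$ is independent of $e_l$. A second application gives $|h_{il}|\le C\sqrt L\|A_{il}e_l\|$ for all such pairs, except with probability $1/N$. Since $A_{il}^\top=A_{li}$, when $\max_i\|d_i\|\le1$ we obtain
\[
|\widehat h_{il}|\le|h_{il}|+\|A_{il}e_l\|+\|A_{li}e_i\|+\|A_{il}\|\le CL\|A_{il}\|_F\le C\lambda/L\le\lambda.\qedhere
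\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Under Assumption \ref{A3}, each component is within $CK^{-m}$ of a spline of degree $\lceil m\rceil-1$ in the supremum norm \citep{d78}. Centering these splines at most doubles the error. Hence there is a vector $\theta$ such that
\[
y_i=X_i\theta+r_i+e_i,\qquad \|r_i\|_\infty\le CK^{-m},\qquad \big|\|\Pi\theta\|-\Delta_j\big|\le CK^{-m}.
\]
Write $\widehat\theta=\bar\theta+\xi$, where $\xi=G^{-1}\sum_iX_i^\top e_i$. The vector $\bar\theta$ is a function of $\mathbb Z$, and
\[
\|\bar\theta-\theta\|^2\le\|G^{-1}\|\sum_i\|r_i\|^2\le CK^{-2m}.
\]
Put $s=\|\Pi\bar\theta\|$, so that $|s-\Delta_j|\le C\rho_D$.

Let $u_i=\Pi G^{-1}X_i^\top e_i$ and $v_i=\Pi G^{-1}X_i^\top d_i$. Then
\[
h_{il}=u_i^\top u_l,\qquad \widehat h_{il}=(u_i+v_i)^\top(u_l+v_l),\qquad \|\Pi\xi\|^2=\sum_{i,l}h_{il}.
\]
The covariance matrix of $\xi$ is at most $2aG^{-1}$, and $\sum_i\ev\|u_i\|^2\le2a\,\mathrm{tr}(\Pi G^{-1})\le CK/n$. By Markov's inequality and Lemma \ref{lem:U}, with probability at least $1-CL^{-2}$,
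\begin{equation}\label{eq:events}
\|\xi\|^2+\sum_i\|u_i\|^2\le\frac{L^3K}{n},\qquad |U|\le\frac{L^3(D+1)\sqrt K}{n},\qquad |\bar\theta^\top\Pi\xi|\le\frac{Ls}{\sqrt n}.
\end{equation}
We work on this event and outside the exceptional event of Lemma \ref{lem:false}.

We have $d_i=r_i-X_i(\widehat\theta-\theta)$. Also $\|\widehat\theta-\theta\|^2\le CL^3K/n$, because $K^{-2m}\le K/n$. Lemma \ref{lem:design} then yields
\[
\max_i\|d_i\|^2\le CL^3\eta\le1,\qquad \sum_i\|d_i\|^2\le CL^3K,\qquad \sum_i\|v_i\|^2\le\frac{C(T+KL)}{n^2}\sum_i\|d_i\|^2\le\frac{CL^3\eta}{n}.
\]
Each individual is related to at most $D+1$ individuals. By the Cauchy--Schwarz inequality,
\[
\sum_{i\sim l}|\widehat h_{il}-h_{il}|\le(D+1)\Big\{2\Big(\sum_i\|u_i\|^2\sum_i\|v_i\|^2\Big)^{1/2}+\sum_i\|v_i\|^2\Big\}\le\frac{CL^3(D+1)\sqrt K}{n}.
\]
By Lemma \ref{lem:false}, no unlinked pair enters $\widetilde B_j$. At most $ND$ ordered linked pairs are omitted, each of size at most $\lambda$. Therefore
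\begin{equation}\label{eq:Berror}
\big|\widetilde B_j-\|\Pi\xi\|^2\big|\le|U|+\sum_{i\sim l}|\widehat h_{il}-h_{il}|+ND\lambda\le\frac{CL^3}{n}\Big\{(D+1)\sqrt K+\frac{DK}{T}\Big\}.
\end{equation}
Since $\|\Pi\xi\|^2\in[0,L^3K/n]$, passing to $\widehat B_j$ cannot increase this error, and it caps the error at $L^3K/n$. Hence $|\widehat B_j-\|\Pi\xi\|^2|\le CL^3V_D(K)\le CL^3\rho_D^2$.

Expanding $\|\Pi(\bar\theta+\xi)\|^2$ and using (\ref{eq:events}), we get
\[
|\widehat\Delta_j(K)^2-s^2|\le2Lsn^{-1/2}+CL^3\rho_D^2 .
\]
With $z=|\widehat\Delta_j(K)-s|$, the left side is at least $z\max(s,z)$. It follows that $z\le2Ln^{-1/2}+CL^{3/2}\rho_D$. Since $\rho_D\ge n^{-1/2}$, a union bound over $j$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} -- Reduction}
We prove the following statement. It implies Theorem \ref{thm:lower}, since the left side of (\ref{eq:lower}) is at least one minus the total variation distance between the two mixtures.

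\begin{proposition}\label{prop:priors}
Under the conditions of either part of Theorem \ref{thm:lower}, there are priors $\Lambda_0,\Lambda_1$ on $\mcP_D$ whose mixtures are at total variation distance $o(1)$. Under $\Lambda_0$ all the $f_j$ vanish. Under $\Lambda_1$ we have $\Delta_1\ge\rho$ and $f_2=\cdots=f_p=0$. All models involved have independent uniform regressors, zero fixed effects, and errors satisfying Assumption \ref{A2} with $a=3$. In part (b), $\Lambda_1$ is supported on $\mcP_0$.
\end{proposition}

Fix a nonzero infinitely differentiable function $\varphi$, supported in $(0,1)$, with $|\varphi|\le1$ and $\int\varphi(z)dz=\int z\varphi(z)dz=0$. Put
\[
\varphi_k(z)=\varphi(Kz-k+1),\qquad f_g=\tau\sum_{k=1}^Kg_k\varphi_k,\qquad \tau=\frac{2\rho}{\|\varphi\|_2},\qquad w=\frac{K^{-m}}{\tau},
\]
where the $g_k$ are independent standard normal. Then $w^2/L^3\to\infty$ in part (a), and $w^2/L\to\infty$ in part (b). By (\ref{eq:balance}),
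\begin{equation}\label{eq:tau}
\tau^2\le V_D(K)/w^2.
\end{equation}
The event $\mathcal G=\{\max_k|g_k|\le2\sqrt L,\ \sum_kg_k^2\ge K/4\}$ has probability tending to one. On $\mathcal G$, the function $f_g$ satisfies Assumption \ref{A3}, because its H\"older norm is at most $C\sqrt L/w\to0$. It is orthogonal to the linear functions, so its nonlinearity is $\|f_g\|_2\ge\rho$.

Under $\Lambda_1$ we take $f_1=f_g$, with $g$ conditioned on $\mathcal G$. The conditioning changes the mixture by $o(1)$ in total variation, so we may ignore it when comparing mixtures. It remains to construct the errors. The next two subsections cover complementary cases.

\subsection{Proof of Theorem \ref{thm:lower} -- Short Panel Case}
Here $D\ge1$ and $T^2\le K$, and we use only $w^2/L\to\infty$. The key fact is that randomly paired signs have the same moments as independent signs with a common mean drawn from a Student distribution.

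\begin{lemma}\label{lem:student}
Let $M\ge2$ be an integer, let $\nu=2\lceil M/2\rceil+1$, and let $0<\kappa\le1/2$. Consider two laws on $\{-1,1\}^M$.
\begin{enumerate}
\item[(i)] Draw a uniform matching of $[M]$ with $\lfloor M/2\rfloor$ pairs. Given the matching, the vector $\sigma$ has probability $2^{-M}\prod_{\{u,v\}}(1+\kappa\sigma_u\sigma_v)$, the product being over its pairs.
\item[(ii)] Draw $\vartheta\sim\mathrm N(0,\kappa/\nu)$. Given $\vartheta$, the signs are independent with mean $\vartheta I(|\vartheta|\le1)$.
\end{enumerate}
Their total variation distance is at most $C/M$.
\end{lemma}
\begin{proof}
Under (i), a product of an odd number of distinct signs has mean zero. A product of $2s$ distinct signs has mean $\kappa^s$ times the probability that their indices are matched among themselves. This mean equals
\[
\frac{\kappa^s(2s-1)!!}{(\nu-2)(\nu-4)\cdots(\nu-2s)};
\]
for odd $M$, add a dummy index to obtain a perfect matching. These are the moments, up to order $M<\nu$, of $\vartheta'=\sqrt{\kappa/\nu}\,t_\nu$, where $t_\nu$ has Student's distribution with $\nu$ degrees of freedom. Such moments determine a signed measure on the cube. Hence the probability of $\sigma$ under (i) is exactly
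\[
\ev\Big\{2^{-M}\prod_{u=1}^M(1+\vartheta'\sigma_u)\Big\}.
\]
The contribution of $\{|\vartheta'|>1\}$, summed in absolute value over $\sigma$, is at most $\ev|\vartheta'|^M$. The same bound holds for $\pr(|\vartheta'|>1)$. The density of $t_\nu/\sqrt\nu$ is at most $\sqrt\nu(1+y^2)^{-(\nu+1)/2}$, and $\nu+1\ge M+2$. Thus $\ev|\vartheta'|^M\le\pi\sqrt\nu\,\kappa^{M/2}\le C/M$.

It remains to replace $t_\nu$ by a standard normal variable. Let $p_v$ be the density of $\mathrm N(0,1/v)$, and let $\dot p$ be its derivative in $v$ at $v=1$. Then $\int|p_v-p_1-(v-1)\dot p|\le C(v-1)^2$. This follows from Taylor's formula when $|v-1|\le1/2$, and from the triangle inequality otherwise. The density of $t_\nu$ is $\ev p_V$ with $V=\chi^2_\nu/\nu$, which has mean one and variance $2/\nu$. So the replacement costs at most $C/\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:priors} when $D\ge1$ and $T^2\le K$]
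Let $D_0=\min(D,T)$. Since $(D+1)\sqrt K\le2DK/T$, we have $V_D(K)\le2D_0K/(nT)$. Also $\rho_D\ge(nT)^{-m/(2m+1)}$, so $K^{2m+1}\le CNT^2\le CNK$. As $m>1$, this gives $K^2=o(N)$.

Put $H=\lceil T/D_0\rceil\le2T/D_0$, and split the periods into at most $D_0$ blocks of length at most $H$. Independently for each individual and block, and independently of $\mathbb Z$, \emph{mark} at most one period, each period having probability $1/H$. Let $k(i,t)$ index the cell containing $Z_{it1}$. Let $M_k$ be the number of marked observations in cell $k$. It is a sum of independent Bernoulli variables, with mean $\bar M=n/(HK)\ge N/(2K)$. By Chebyshev's inequality,
\begin{equation}\label{eq:counts}
\bar M/2\le M_k\le3\bar M/2\quad\text{for all }k,
\end{equation}
except with probability $4K/\bar M=o(1)$. Put $\nu_k=2\lceil M_k/2\rceil+1$ and $\kappa_k=\min(1/2,\nu_kH^2\tau^2)$. By (\ref{eq:tau}), $\bar MH^2\tau^2\le4/w^2$. Hence $\kappa_k=\nu_kH^2\tau^2$ on (\ref{eq:counts}).

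Under both priors the response is
\[
Y_{it}=\varphi_{k(i,t)}(Z_{it1})\,\sigma_{it}+\zeta_{it},
\]
where the $\sigma_{it}$ are signs and the $\zeta_{it}$ are standard normal and independent of everything else. Unmarked signs are independent and fair. Only the marked signs differ between the priors.

\emph{The prior $\Lambda_0$.} Draw the marks and a uniform ordering of the $n$ observations, and treat both as parameters. In each cell, pair the marked observations consecutively in this ordering. Give each pair in cell $k$ fair signs with correlation $\kappa_k$, independently across pairs. A leftover sign is independent and fair. The responses have conditional mean zero, so all $f_j$ vanish. Link two individuals if they share a pair. This is a dependency graph of degree at most $D_0$. Hoeffding's lemma, applied to each pair and single sign, shows that the whole error vector is sub-Gaussian with constant $3$. Its covariance matrix therefore lies between $I$ and $3I$.

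\emph{The prior $\Lambda_1$.} Now $g\in\mathcal G$ is the only parameter, and the marks are part of the noise. Given the marks, all signs are independent, and a marked sign in cell $k$ has mean $H\tau g_k\in[-1,1]$. Averaging over the marks gives $\ev(Y_{it}\mid\mathbb Z)=f_g(Z_{it1})$, and the individuals are independent. For $v\in\mathbb R^T$, split $v^\top\epsilon_i$ into three parts: the Gaussian part, the part due to the signs centered given the marks, and the remaining function of the marks. The last part is a centered sum of independent terms, one for each block. Each term ranges over an interval whose length is at most twice the norm of $v$ on that block. By Hoeffding's lemma, each of the three parts contributes a factor of at most $\exp(\|v\|^2/2)$ to the moment generating function. So Assumption \ref{A2} holds with $a=3$ and $D=0$.

Finally, compare the two mixtures given $\mathbb Z$ and the marks, whose joint law is the same under both. The marked signs are independent across cells. On (\ref{eq:counts}), their laws in cell $k$ are (i) and (ii) of Lemma \ref{lem:student}, because $\kappa_k/\nu_k=H^2\tau^2$. The total variation distance is thus at most $CK/\bar M+o(1)=o(1)$.
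\end{proof}

\subsection{Proof of Theorem \ref{thm:lower} -- Long Panel Case}
Here $D=0$ or $T^2>K$, and $w^2/L^3\to\infty$. The errors will be Gaussian. The random function $f_g$ adds a small covariance to every pair of individuals. We imitate it by larger covariances on few pairs.

\begin{lemma}\label{lem:moments}
Let $Q\ge1$ be an integer and let $0<\delta\le1/2$. There are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with the same first $Q$ moments, such that $\mu_0(\{0\})\ge1-Q\delta$ and $\mu_1(\{\delta\})\ge1-Q\delta$.
\end{lemma}
\begin{proof}
For a polynomial $P$ of degree at most $Q$, Bernstein's inequality states that $|P'(x)|\le Q(1-x^2)^{-1/2}\sup_{[-1,1]}|P|$. Hence $|P(\delta)-P(0)|\le2Q\delta\sup_{[-1,1]}|P|$. By the Hahn--Banach and Riesz theorems, $P(\delta)-P(0)=\int P\,d\omega$ for all such $P$, where $\omega$ is a signed measure with $|\omega|([-1,1])\le2Q\delta$. Taking $P=1$ shows that $\omega^+$ and $\omega^-$ have the same mass $s\le Q\delta$. Add a unit mass at $0$ to $\omega^+$, add a unit mass at $\delta$ to $\omega^-$, and divide both by $1+s$.
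\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\Sigma$ and $E$ be symmetric, with $\lambda_{\min}(\Sigma)\ge1$ and $\|E\|_F\le1/4$. Let $\mu_0,\mu_1$ be probability measures on $[-1,1]$ with the same first $Q$ moments. Then the mixtures of $\mathrm N(0,\Sigma+xE)$ over $x\sim\mu_0$ and over $x\sim\mu_1$ are at total variation distance at most $2^{-Q}$.
\end{lemma}
\begin{proof}
Let $\beta_1,\beta_2,\ldots$ be the eigenvalues of $\Sigma^{-1/2}E\Sigma^{-1/2}$, so that $\sum_u\beta_u^2\le1/16$. Let $R_x$ be the likelihood ratio of $\mathrm N(0,\Sigma+xE)$ to $\mathrm N(0,\Sigma)$. Under the latter law, Gaussian integration gives
\begin{equation}\label{eq:chi}
\ev(R_xR_y)=\prod_u(1-xy\beta_u^2)^{-1/2}=\sum_{s\ge0}c_s(xy)^s,
\end{equation}
where $c_s\ge0$ and $\sum_sc_s4^s\le(1-1/4)^{-1/2}\le2$. The squared $L^2$ distance between the two mixed likelihood ratios is therefore
\[
\sum_{s>Q}c_s\Big(\int x^sd\mu_0-\int x^sd\mu_1\Big)^2\le8\cdot4^{-Q-1}.
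\]
The total variation distance is at most half the square root of this quantity.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:priors} when $D=0$ or $T^2>K$]
In this case (\ref{eq:tau}) reads
\begin{equation}\label{eq:tau2}
\tau^2\le\frac{\min\{K,(D+1)\sqrt K\}}{nw^2}.
\end{equation}
Given $\mathbb Z$, the vector $(f_g(Z_{it1}))_{i,t}$ is Gaussian. Its covariance matrix $\Gamma$ has entries $\tau^2\sum_k\varphi_k(Z_{it1})\varphi_k(Z_{ls1})$. An entry is at most $\tau^2$ in absolute value, and it vanishes unless the two observations share a cell.

Let $n_{ik}$ count the periods with $Z_{it1}\in I_k$. With probability tending to one, for all $k$ and all $i\ne l$,
\begin{equation}\label{eq:design2}
n_{ik}\le C\Big(\frac TK+L\Big),\qquad \sum_in_{ik}\le\frac{Cn}{K},\qquad \sum_kn_{ik}n_{lk}\le C\Big\{\frac{T^2}{K}+L\Big(\frac TK+L\Big)\Big\}.
\end{equation}
All three bounds follow from Lemma \ref{lem:chernoff}. For the third, condition on individual $i$ and sum over the periods of individual $l$. We fix a design satisfying (\ref{eq:design2}). Then the absolute row sums of $\Gamma$ are at most $C/w^2$, and
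\[
\|\Gamma\|_F^2\le C\tau^4n^2/K\le C(D+1)^2/w^4.
\]

Suppose first that $D\le4L$. Use $\mathrm N(0,2I)$ errors under both priors. The mixtures are $\mathrm N(0,2I)$ and $\mathrm N(0,2I+\Gamma)$. Since $\|\Gamma\|_F\to0$, their distance tends to zero by (\ref{eq:chi}) with $x=y=1$.

Now suppose that $D>4L$, so that $T^2>K$. Take $\mu_0,\mu_1$ from Lemma \ref{lem:moments} with
\[
Q=\lceil3\log_2N\rceil,\qquad \delta=\frac{D}{4QN}.
\]
Partition $\Gamma$ into $T\times T$ blocks, one for each pair of individuals, and write
\[
\Gamma=\Gamma_0+\delta\sum_{i<l}E_{il}.
\]
Here $\Gamma_0$ is block diagonal, and the symmetric matrix $E_{il}$ is supported on the blocks $(i,l)$ and $(l,i)$. By (\ref{eq:tau2}), $\tau^2/\delta\le CL\sqrt K/(Tw^2)$. Together with (\ref{eq:design2}) and $T^2>K$, this bounds both the Frobenius norm and the absolute row sums of $E_{il}$ by $CL^2/w^2$. For $x=(x_{il})_{i<l}$ define
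\[
\Sigma(x)=2I+\Gamma_0+\sum_{i<l}x_{il}E_{il},\qquad\text{so that}\qquad \Sigma(x)-\Gamma=2I+\sum_{i<l}(x_{il}-\delta)E_{il}.
\]

\emph{Eigenvalues.} Let the $x_{il}$ be independent, each having either law $\mu_0$ or law $\mu_1$. Then $\ev|x_{il}|\le(Q+1)\delta$. Each absolute row sum of $\sum_{i<l}x_{il}E_{il}$ is a sum of independent nonnegative terms. The terms are at most $CL^2/w^2$, and the sum has mean at most $CL/w^2$. By Lemma \ref{lem:chernoff} and a union bound over the $n$ rows, all these sums are at most $CL^3/w^2=o(1)$, except with probability $N^{-3}$. On this event, $\Sigma(x)$ and $\Sigma(x)-\Gamma$ have eigenvalues in $[1,3]$. This remains true if any one coordinate of $x$ is set to zero.

\emph{The priors.} Under $\Lambda_0$, draw all $x_{il}$ from $\mu_0$ and use errors $\mathrm N(0,\Sigma(x))$. Link $i$ and $l$ when $x_{il}\ne0$. Under $\Lambda_1$, draw all $x_{il}$ from $\mu_1$, independently of $g$, and use errors $\mathrm N(0,\Sigma(x)-\Gamma)$. Link $i$ and $l$ when $x_{il}\ne\delta$. As the errors are Gaussian, these are dependency graphs. Each degree has mean at most $NQ\delta=D/4$. By Lemma \ref{lem:chernoff}, the maximal degree exceeds $D$ with probability at most $Ne^{-D/2}\le1/N$.

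For those $(\mathbb Z,x)$ at which (\ref{eq:design2}), the eigenvalue bounds or the degree bound fail, use $\mathrm N(0,2I)$ errors instead. Then both priors are supported on $\mcP_D$, with $a=3$ in Assumption \ref{A2}.

\emph{Comparison.} Let $F_x=\mathrm N(0,\Sigma(x))$ when $\Sigma(x)$ is positive definite, and $F_x=\mathrm N(0,2I)$ otherwise. Integrating out $g$ under $\Lambda_1$ adds $\Gamma$ to the covariance matrix. Up to $o(1)$, the two laws of the responses are therefore the mixtures of $F_x$ over the product of $\mu_0$ and over the product of $\mu_1$.

Pass from the first product to the second by changing the law of one coordinate $x_{il}$ at a time. At each step, condition on the other coordinates. Except with probability $N^{-3}$, the matrix $\Sigma(x)$ with $x_{il}=0$ has eigenvalues at least one, and Lemma \ref{lem:gauss} applies with $E=E_{il}$. The total distance is at most $N^2(2^{-Q}+N^{-3})+o(1)=o(1)$.
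\end{proof}

\subsection{Proof of Theorem \ref{thm:path}}
\begin{proof}[Proof of (a)]
Let $D^+$ be the smallest element of $\mathcal D$ with $D^+\ge D$. Then $D^+\le2D$, and so $\rho_{D^+}\le2\rho_D$. We have $\mcP_D\subset\mcP_{D'}$ for $D'\ge D$, and $\mathcal D$ has at most $CL$ elements. By Theorem \ref{thm:upper}, with probability at least $1-C/L$,
\[
|\widehat\Delta_j(K_{D'})-\Delta_j|<L^2\rho_{D'}\quad\text{for all $j$ and all }D'\in\mathcal D\text{ with }D'\ge D^+.
\]
On this event every linear component has $\widehat D_j<D^+$. Every nonlinear component has $\Delta_j\ge2L^2\rho_{D^+}$, and hence $\widehat D_j\ge D^+$. So $\Jl$ is an initial segment of the ordering.
\end{proof}

\begin{proof}[Proof of (b)]
Let $D'=\lfloor D/p\rfloor$. Since $D=0$ or $D\ge p$, we have $\rho_{D'}\ge c\rho_D$. For each $j$, apply Proposition \ref{prop:priors} with degree $D'$, separation $\sqrt p\,\rho$, and the $j$-th regressor in place of the first.

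Given $J\subset[p]$, generate an array $Y^{(j)}$ from $\Lambda_0$ if $j\in J$ and from $\Lambda_1$ otherwise, independently over $j$ given $\mathbb Z$. Put $Y=p^{-1/2}\sum_jY^{(j)}$. The union of the $p$ graphs is a dependency graph of degree at most $D$. The covariance and sub-Gaussian bounds are preserved. This defines a prior on $\mcP_D(\rho)$ under which $\Jl=J$.

Let $\pr_J$ be its mixture. Changing the $p$ arrays one at a time shows that each $\pr_J$ is within $o(1)$ of $\pr_{[p]}$ in total variation. Hence
\[
\sum_{J\subset[p]}\pr_J(J\in\mathcal J)\le\sum_{J\subset[p]}\pr_{[p]}(J\in\mathcal J)+o(1)\le k+o(1).
\]
One of the $2^p$ terms on the left is therefore at most $k2^{-p}+o(1)$.
\end{proof}

\end{document}
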